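# The Optimal Time–Space Trade-off for Hashing High-Dimensional Subspaces at a Fixed Angular Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Recognition systems often compare a query vector with a large database of linear subspaces. Hashing can beat a linear scan when the subspace dimension $d$ is fixed, but its cost for growing $d$ has not been determined. We determine this cost, including the leading constant, for fixed near and far angles $0<R<cR<\pi/2$. Suppose that $d/\ln n\to\infty$ and that the ambient dimension is at least $2d/\cos^2(cR)$. A hashing structure for $n$ subspaces that examines $T$ buckets and candidates per query, where $\ln n\ll T\ll n$, has optimal size

$$n\cdot\exp\Big((1+o(1))\,\frac{\sin cR}{\cos^2R-\cos^2cR}\,\sqrt d\,\big(\sqrt{\ln n}-\sqrt{\ln T}\big)\Big).$$

Our algorithm attains this size on every database, with query time linear in the ambient dimension. The lower bound allows the hash functions to be learned from a small constant fraction of the database. We also prove a lower bound for arbitrary data structures: with a constant number of memory probes, each reading at most $\sqrt n$ bits, the decision problem needs $\exp(\Theta(\sqrt{d\ln n}))$ cells.

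## 1. Introduction

How rich can a linear model be before a database of such models can no longer be indexed? For point models, the trade-off between memory and query time in hashing is known exactly [2]. Subspace models have a further parameter, their dimension $d$. Raising it improves the fit to the data, and one would like to know its price.

Much of the theory concerns small $d$. Magen [12] obtains fast queries with quasi-polynomial space, Mahabadi [13] treats databases of lines, and Agarwal, Rubin and Sharir [1] work in fixed ambient dimension. Mulzer et al. [15] study the dual problem, in which the query is a flat of fixed dimension. For general $d$, Basri et al. [4] reduce to point search by mapping a subspace to its projection matrix. This shrinks the gap in correlation between near and far pairs to order $1/\sqrt d$. Replacing each subspace by a net of its unit sphere preserves the gap, but multiplies the space by $2^{\Theta(d)}$.

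Wang, Atev, Wright and Lerman [20] sought sublinear point-to-subspace search for arbitrary $d$, in time linear in the ambient dimension $D$. They hash a subspace by thresholding its angle to a random line and show that this hash is locality sensitive. Their exponent and key length depend on $D$ and $d$, and in high dimension the hash is nearly constant [9]. Their analysis therefore leaves open what is possible as $d$ grows.

The case of a single subspace is known in communication complexity as the vector-in-subspace problem. Raz [18] solved it with a message whose length is the square root of the dimension; see also [8]. Klartag and Regev [11] proved a cube-root lower bound for interactive protocols, and C. Wang [19] recently obtained the tight bound. These bounds count the bits of both parties. They say nothing about a data structure that can afford to read even one whole subspace.

**Contributions.** We fix the two angles and let $d$ be large compared with $\ln n$.

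- We give a data-dependent hashing algorithm and a lower bound for hashing structures. They match, including the constant in the exponent, from logarithmic work up to nearly a linear scan (Theorem 3.2).
- Two thresholds follow for hashing structures of polynomial size, in large enough ambient dimension. Work $n^{1-\Omega(1)}$ is possible exactly when $d=O(\log n)$. Work $o(n)$ is possible exactly when $d=o(\log^3n)$ (Corollary 3.5).
- We prove an unconditional cell-probe lower bound. For constantly many probes of at most $\sqrt n$ bits, it is tight up to the constant in the exponent (Theorem 3.3).

Both lower bounds come from a new moment inequality for the measure that a random subspace gives to a small set (Theorem 3.4).

Several ingredients have precedents. Our hash combines the angle test of [20] with Raz's idea of letting the query choose the random line, and uses product codes as in [5]. The preconditioner comes from Frank–Wolfe iteration for a log-determinant [7, 10], combined with sampling in the manner of Clarkson [6]. The moment inequality sharpens the hyperplane-by-hyperplane argument of [11]. The passage from expansion to lower bounds follows the pattern of [2, 3, 14, 17].

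**Organization of this paper.** §2 defines the problem and the model. §3 introduces the hash and states the results, and §4 describes the algorithm. We conclude in §5. The proofs are in §6.

## 2. Problem Formulation and Preliminaries

**The Grassmannian.** Write $\mathrm G(D,d)$ for the set of $d$-dimensional subspaces of $\mathbb R^D$, and $P_L$ for the orthogonal projection onto $L$. The uniform probability measure on a unit sphere is $\sigma$. For a unit vector $x$, the squared cosine of its angle to $L$ is $s_L=x^TP_Lx$. All sets and maps are assumed measurable.

**Approximate Subspace Search.** Fix $0<R<cR<\pi/2$ and put

$$s_1=\cos^2R,\qquad s_0=\cos^2cR,\qquad \Lambda=\frac{\sqrt{1-s_0}}{s_1-s_0}.$$

We call $L$ *near* if $s_L\ge s_1$ and *far* if $s_L\le s_0$. The following is the point-query problem of [20].

**Definition 2.1.** In *$(R,c)$-approximate subspace search*, we preprocess a database $X=(L_1,\dots,L_n)$ of $n\ge2$ elements of $\mathrm G(D,d)$. For each query that has a near subspace in $X$, we must return, with probability at least $2/3$, a member of $X$ that is not far. In the *decision version*, we must distinguish "some subspace is near" from "all are far" with probability at least $2/3$.

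**Hashing Structures.** We use the list-of-points model of [2], extended to allow data-dependent hash functions in the spirit of [3].

**Definition 2.2.** A *hashing structure* has a random seed, independent of $X$. From the seed and $X$ it selects a *header*, consisting of at most $n/1000$ indexed members of $X$ and at most $n/1000$ bits. The seed and header determine countably many sets $A_j$ of queries. Bucket $j$ holds a list of members of $X$, which may depend arbitrarily on the seed and on all of $X$. A query $x$ *opens* the buckets with $x\in A_j$, and succeeds if one of them lists a subspace that is not far.

The structure has *size* $S$ if, for every database, the expected total length of the lists is at most $S$. It has *work* $T$ if, for every database and query, the expected number of opened buckets plus far entries in them is at most $T$. Entries are counted with multiplicity.

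Let $S^*(n,d,D,T)$ be the infimum of the sizes of such structures that solve Definition 2.1 with work $T$. The model includes ordinary, asymmetric and multi-probe locality sensitive hashing, as well as locality sensitive filtering.

**Conventions and Tools.** We abbreviate

$$\Delta=\sqrt{\ln n}-\sqrt{\ln T},\qquad \gamma=\ln(n/T)=2\Delta\sqrt{\ln n}-\Delta^2 .$$

Thus $\Delta\sqrt{\ln n}\le\gamma\le2\Delta\sqrt{\ln n}$. In the proofs, a small $\varepsilon$ is chosen first and a large $K$ last. Constants $C$ may depend on $R,c,\varepsilon$ and other fixed parameters, but not on $K$. The constants in $O(\varepsilon)$ depend only on $R$ and $c$.

Besides standard concentration bounds, we use two published inequalities.

**(H)** *Hypercontractivity* [16]. Let $U_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,g)$, with $g$ standard Gaussian. Then $\|U_\rho f\|_{1+\varepsilon}\le\|f\|_{1+\varepsilon\rho^2}$ in Gaussian space.

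**(KR)** [11, Theorem 5.2]. There is an absolute constant $C$ with the following property. Let $f,g$ be bounded probability densities on $\mathbb S^{N-1}$, and suppose that $s=\ln(2\|f\|_\infty)\ln(2\|g\|_\infty)\le N/C$. For a uniform orthogonal pair of unit vectors $(x,h)$, we have $|\mathbb Ef(x)g(h)-1|\le Cs/N$.

## 3. Hashing Linear Subspaces

The query selects a random vector that is correlated with it, and each database element evaluates a quadratic form on that vector.

**Definition 3.1.** A *table* with parameters $(m,k,\tau,\varepsilon)$ draws independent standard Gaussian vectors $g_{j,l}$, for $j\le k$ and $l\le m$. A key $\omega\in[m]^k$ represents the vector $y_\omega=k^{-1/2}\sum_jg_{j,\omega_j}$.

- A unit vector $z$ receives the key given by $\omega_j=\arg\max_l\langle g_{j,l},z\rangle$, provided that $\tau\le\langle y_\omega,z\rangle\le(1+\varepsilon)\tau$. Otherwise it receives no key.
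- A symmetric matrix $B$ is stored under each key $\omega$ with probability $\psi_B(y_\omega^TBy_\omega)$, using independent coins. The nondecreasing function $\psi_B$ is specified in §6.1.

We say that $z$ and $B$ *collide* if $B$ is stored under the key of $z$.

With $B=P_L$, this is essentially a test on the angle between a random line and $L$. To reach the constant $\Lambda$, we will center and rescale $P_L$.

**Main Properties.** Our main result is the following.

**Theorem 3.2.** *For every $\eta>0$ there is $K=K(R,c,\eta)$ such that, if*

$$d\ge K\ln n,\qquad D\ge2d/s_0,\qquad K\ln n\le T\le n/K,$$

*then*

$$(1-\eta)\Lambda\sqrt d\,\Delta\ \le\ \ln\frac{S^*(n,d,D,T)}{n}\ \le\ (1+\eta)\Lambda\sqrt d\,\Delta .$$

*The upper bound holds for every $D$. On a real RAM, it is attained with expected query time $O(DdT)$ and expected memory $O(Ddn\,e^{(1+\eta)\Lambda\sqrt d\Delta})$.*

The next theorem does not assume that the data structure hashes. In the cell-probe model, memory consists of $S$ cells of $b$ bits with arbitrary contents. A query reads $t$ cells adaptively, and computation and a shared random seed are free.

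**Theorem 3.3.** *For every $\eta>0$ there is $K=K(R,c,\eta)$ such that the following holds when $d\ge K\ln n$ and $D\ge2d/s_0$. Every cell-probe structure for the decision version with $1\le tb\le n/K$ satisfies*

$$t\ln S\ge(1-\eta)\Lambda\sqrt{d\ln\frac{n}{tb}} .$$

*Conversely, one probe into $\exp(O(\sqrt{d\ln n}))$ one-bit cells suffices.*

To state the underlying inequality, fix $\rho\in(0,1]$. Given $L$, let $x_0$ have uniform direction in $L$ and an independent $\chi_D$-distributed length. Let $\mu_L$ be the law of the direction of $\rho x_0+\sqrt{1-\rho^2}\,g$, where $g$ is an independent standard Gaussian in $\mathbb R^D$. Put

$$v=\rho^4\Big(\frac1d-\frac1D\Big).$$

**Theorem 3.4.** *For every $\varepsilon>0$ there is $K=K(\rho,\varepsilon)$ with the following property. Let $p\ge1$ and $a\ge K$ be real numbers with $pa\le d/K$, and let $L$ be uniform in $\mathrm G(D,d)$. For $A\subset\mathbb S^{D-1}$, put $\bar\sigma(A)=\max\{\sigma(A),e^{-a}\}$. Then*

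$$\mathbb E\,\mu_L(A)^p\le4^{p+1}\sigma(A)\,\bar\sigma(A)^{p-1}\exp\big((p(p-1)+\varepsilon p^2)\,va^2\big).$$

**Algorithmic Implications.** Take $d=\kappa\ln n$ and $T=n^\alpha$, with $0<\alpha<1$. As $\kappa\to\infty$, the optimal space exponent is $1+(1+o(1))\Lambda\sqrt\kappa(1-\sqrt\alpha)$. Theorem 3.2 also locates the dimensions at which hashing stops helping.

**Corollary 3.5.** *Let $d=d(n)$ and $D\ge2d/s_0$. Among hashing structures of size $n^{O(1)}$:*

1. *work $n^{1-\Omega(1)}$ is achievable if and only if $d=O(\log n)$, and in that case work $O(\log n)$ is achievable;*
2. *work $o(n)$ is achievable if and only if $d=o(\log^3n)$.*

*Proof.* In the range of Theorem 3.2, $\ln(S^*/n)=\Theta(\gamma\sqrt{d/\ln n})$, and $S^*$ is nonincreasing in $T$. If $d<K\ln n$, append the same new coordinate directions to every subspace to reach dimension $\lceil K\ln n\rceil$. This preserves all angles to queries. Both claims follow. ∎

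## 4. Algorithm: Preconditioned Grassmannian Hashing

Suppose that the query knows a few subspaces with $s_L\ge q$. Their weighted average gives a preconditioner, under which a near subspace can be separated from those with $s_L\approx q$ at a cost proportional to $\sqrt{1-q}/(s_1-q)$. For $q\le s_0$ this is at most $\Lambda$. Any false positives with larger $s_L$ let the query raise $q$.

Choose $\varepsilon<1/10$ with $s_0\le(1-3\varepsilon)s_1$. Let $J=\lceil s_0/(\varepsilon(s_1-s_0))\rceil$ and $q_i=is_0/J$. For a convex combination $Q$ of rank-$d$ projections, define

$$W=(1+\varepsilon)I-Q,\qquad \mathcal V(Q)=\{L:\operatorname{tr}(W^{-1}(Q-P_L))>\varepsilon d\}.$$

The set $\mathcal V(Q)$ collects the subspaces for which we will not use $Q$. At level $i<J$, for a query with $x^TQx\ge q_i$, put $\nu_i=\sqrt{1+\varepsilon-q_i}+\varepsilon$ and

$$B_L=W^{-1/4}(P_L-Q)W^{-1/4}\oplus(1/\varepsilon)\oplus0,\qquad z=\nu_i^{-1/2}\Big(W^{1/4}x,\ \sqrt{\varepsilon(x^TQx-q_i)},\ *\Big).$$

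The last coordinate is chosen to make $z\in\mathbb R^{D+2}$ a unit vector. This is possible because $x^TW^{1/2}x\le(x^TWx)^{1/2}\le\sqrt{1+\varepsilon-q_i}$. We then have

$$z^TB_Lz=(s_L-q_i)/\nu_i.\tag{1}$$

Some database elements are *marked*. The algorithm makes two kinds of lookup.

- $\mathrm{Lookup}(Y)$ uses one bucket that lists $Y$. All its entries are *candidates*.
- $\mathrm{Lookup}(Y,Q,i)$ uses $\lceil CT\rceil$ independent tables storing the matrices $B_L$, $L\in Y$. Their parameters come from Lemma 6.1, with $u=(s_1-q_i)/\nu_i$ and with $(1+3\varepsilon)d$ in place of $d$. The lookup's buckets are those given by the keys of $z$. The entries in them with $s_L>q_{i+1}$ are its *candidates*.

A lookup scans the marked entries of its buckets in order and returns the first marked candidate. If there is none, it opens its buckets and returns $\bot$.

**Algorithm 1: Preprocessing**

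1. Mark each subspace independently with probability $p_*=\min\{\gamma/T,1/2000\}$. If more than $n/1000$ are marked, give up.
2. The arguments of each lookup in Algorithm 2 are determined by its *history*, the sequence of results of the earlier lookups. For every possible history, build the next lookup with fresh randomness. Keep marked entries on separate sublists.
3. Make a singleton bucket for each marked subspace.

**Algorithm 2: Query**

Run $\mathrm{Find}(X,J)$. If it returns a subspace, open that subspace's singleton bucket. Then scan the opened buckets until an entry that is not far appears.

Here $\mathrm{Find}(Y,0)$ is $\mathrm{Lookup}(Y)$, and $\mathrm{Find}(Y,i+1)$ is as follows.

1. Set $L\leftarrow\mathrm{Find}(Y,i)$. If $L=\bot$, return $\bot$. Otherwise set $Q\leftarrow P_L$.
2. Set $L\leftarrow\mathrm{Find}(Y\cap\mathcal V(Q),i)$. If $L\ne\bot$, set $Q\leftarrow Q+\frac{\varepsilon^3}{2}(P_L-Q)$ and repeat this step.
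3. Return $\mathrm{Lookup}(Y\setminus\mathcal V(Q),Q,i)$.

Any subspace returned by $\mathrm{Find}(Y,i)$ is marked, lies in $Y$ and has $s_L\ge q_i$. Hence $x^TQx\ge q_i$ in step 3, as required.

## 5. Conclusion

At a fixed angular gap, with $d\gg\ln n$ and large enough ambient dimension, the optimal cost of point-to-subspace hashing is given by one formula. The matching lower bound comes from uniformly random subspaces in ambient dimension about $d/\cos^2cR$, so these are asymptotically the hardest databases.

The full trade-off is proved optimal only for hashing structures. For arbitrary data structures, Theorem 3.3 loses a factor equal to the number of probes. We have not determined the exact exponents when $d/\ln n$ is a fixed constant or when the angles shrink with $n$, and we have not optimized preprocessing time.

## 6. Appendix: Proofs

### 6.1. One table

**Lemma 6.1.** *Fix $\varepsilon\in(0,1/10)$ and $C_0\ge1$, and let $K$ be large. Suppose that $d\ge K\ln n$, $1\le T\le n/K$ and $1/C_0\le u\le C_0$. There is a table with $m\le C$ and*

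$$k\ln m\le(1+O(\varepsilon))\sqrt d\,\Delta/u$$

*that has the following properties whenever $\|B\|_F^2\le d$ and $\|B\|_{\rm op}\le C_0$. The collision probability of a unit vector $z$ and $B$ is*

1. *at least $1/(CT)$ if $z^TBz\ge u$;*
2. *at most $C/T$ if $z^TBz\le(1-3\varepsilon)u$;*
3. *at most $1/n$ if $z^TBz\le\varepsilon u$.*

*Moreover, $B$ is stored under at most $m^k/T$ keys in expectation.*

*Proof.* Set

$$\tau^2=\frac{2(1+6\varepsilon)\sqrt d\,\Delta}{u},\qquad\lambda_1=(1-\varepsilon)\sqrt{\frac{\ln T}d},\qquad\lambda_0=(1-\varepsilon)\sqrt{\frac{\ln n}d}.$$

As $K\to\infty$, we have $\tau\to\infty$, $\tau^2/d\to0$ and $\lambda_0\to0$, uniformly in the other parameters.

Let $e_m$ be the expected maximum of $m$ standard Gaussians. Fix $m\ge2$ with $e_m\ge(1-\varepsilon)\sqrt{2\ln m}$, and take the least $k$ with $\sqrt k\,e_m\ge(1+\varepsilon/2)\tau$. This gives the bound on $k\ln m$.

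Let $y$ be the vector selected by $z$. The variable $Z=\langle y,z\rangle$ has mean $\sqrt k\,e_m$ and variance at most 1. So $z$ receives a key with probability at least $1/2$. Condition on such a value of $Z$.

The selection uses only components along $z$. Hence $y=Zz+g'$, with $g'$ standard Gaussian on $z^\perp$, and

$$y^TBy=Z^2z^TBz+Y,\qquad Y=g'^TB'g'+2Z\langle b',g'\rangle .$$

Here $B'$ is the compression of $B$ to $z^\perp$, and $b'$ is the projection of $Bz$ onto $z^\perp$. For $0\le\lambda\le\lambda_0$, define

$$\phi(\lambda)=-\tfrac12\ln\det(I-2\lambda B),$$

$$\phi_Y(\lambda)=\ln\mathbb Ee^{\lambda Y}=-\tfrac12\ln\det(I-2\lambda B')+2\lambda^2Z^2\,b'^T(I-2\lambda B')^{-1}b'.$$

The eigenvalues of $B'$ interlace those of $B$. Together with differentiation, this gives

$$-C\le\phi_Y-\phi\le C(1+\lambda^2\tau^2),\quad|\phi_Y'-\phi'|\le C(1+\lambda\tau^2),\quad\phi_Y''\le Cd,\quad\phi''\le\frac{2d}{1-\varepsilon}.\tag{2}$$

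Let $\theta=\phi'(\lambda_1)$ and $w=C_1(\sqrt d+\lambda_1\tau^2)$, with $C_1$ a large constant. Under the law tilted by $e^{\lambda_1Y}$, Chebyshev's inequality and (2) give $|Y-\theta|\le w$ with probability at least $1/2$. Define

$$\psi_B(\tau^2u+\xi)=\mathbf 1\{\xi\ge\theta-w\}\,\min\{1,\ T^{-1}e^{\lambda_1\xi-\phi(\lambda_1)}\}.$$

This function is nondecreasing and does not depend on $z$.

*Claim 1.* For $\xi\le\theta+w$,

$$\lambda_1\xi-\phi(\lambda_1)\le\frac{\lambda_1^2d}{1-\varepsilon}+\lambda_1w\le\ln T+C.$$

So on $[\theta-w,\theta+w]$, taking the minimum with 1 loses only a constant factor. Since $y^TBy\ge\tau^2u+Y$, the collision probability is at least

$$\frac1{CT}\,\mathbb E\big[e^{\lambda_1Y-\phi(\lambda_1)};\,|Y-\theta|\le w\big]\ge\frac{e^{\phi_Y(\lambda_1)-\phi(\lambda_1)}}{2CT}.$$

Now apply (2).

*Claim 2.* Here $y^TBy-\tau^2u\le Y-\varepsilon\tau^2u$. The probability is therefore at most $T^{-1}\exp(-\varepsilon u\lambda_1\tau^2+C+C\lambda_1^2\tau^2)$. This is at most $C/T$, because $\lambda_1$ is small.

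*Claim 3.* Here $y^TBy-\tau^2u\le Y-(1-2\varepsilon)\tau^2u$. Bound the indicator in $\psi_B$ by $e^{(\lambda_0-\lambda_1)(\xi-\theta+w)}$. The probability is then at most $e^E/T$, where

$$E=-\lambda_0(1-2\varepsilon)\tau^2u+\phi_Y(\lambda_0)-\phi(\lambda_1)-(\lambda_0-\lambda_1)(\theta-w).$$

Taylor's theorem, (2), and the inequality $(1-\varepsilon)(1-2\varepsilon)(1+6\varepsilon)\ge1+\varepsilon$ give

$$E\le-2(1+\varepsilon)\Delta\sqrt{\ln n}+\Delta^2+C(1+\Delta+\lambda_0^2\tau^2).$$

We have $\lambda_0^2\tau^2\le C\lambda_0\Delta\sqrt{\ln n}$ and $\Delta\sqrt{\ln n}\ge\frac12\ln K$. For large $K$, the last term is thus at most $2\varepsilon\Delta\sqrt{\ln n}$. Hence $E\le-\gamma$, as required.

Finally, each fixed $y_\omega$ is standard Gaussian. So $B$ is stored under $\omega$ with probability at most $T^{-1}e^{-\lambda_1\tau^2u}\le1/T$. ∎

### 6.2. The upper bound in Theorem 3.2

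**Lemma 6.2.** *If $L\notin\mathcal V(Q)$ and $d\ge\varepsilon^{-3}$, then $\|B_L\|_F^2\le(1+3\varepsilon)d$ and $\|B_L\|_{\rm op}\le1/\varepsilon$. Also, each call of* Find *updates its matrix $Q$ at most $4\varepsilon^{-4}\ln(1+1/\varepsilon)$ times.*

*Proof.* Write $P=P_L$. The operator bound follows from $W\succeq\varepsilon I$ and $\|P-Q\|_{\rm op}\le1$. For the Frobenius bound, use Cauchy–Schwarz, $P^2=P$, and $I-2Q=2W-(1+2\varepsilon)I$:

$$\begin{aligned}\|W^{-1/4}(P-Q)W^{-1/4}\|_F^2&\le\operatorname{tr}(W^{-1}(P-Q)^2)\\&=2d-(1+2\varepsilon)\operatorname{tr}(W^{-1}P)+\operatorname{tr}(W^{-1}Q^2)\\&\le2d+2\varepsilon d-\operatorname{tr}\big(W^{-1}Q((1+2\varepsilon)I-Q)\big)\\&\le(1+2\varepsilon)d.\end{aligned}$$

The third line uses $L\notin\mathcal V(Q)$. The fourth uses $(1+2\varepsilon)I-Q\succeq W$ and $\operatorname{tr}Q=d$. The extra diagonal entry of $B_L$ adds $\varepsilon^{-2}\le\varepsilon d$.

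For the last claim, let $\Psi(Q)=\ln\det(I-Q/(1+\varepsilon))$. By concavity, $-d\ln(1+1/\varepsilon)\le\Psi\le0$. If $L\in\mathcal V(Q)$, the derivative of $\Psi$ at $Q$ in the direction $P-Q$ exceeds $\varepsilon d$. Along that segment, the second derivative is at least $-2d/\varepsilon^2$. A step of length $\varepsilon^3/2$ therefore raises $\Psi$ by at least $\varepsilon^4d/4$. ∎

The recursion has depth $J$, so a query makes at most $M$ lookups, for a constant $M=M(R,c,\varepsilon)$. The buckets it opens are determined by $x$, the seed and the marked subspaces. Thus the algorithm is a hashing structure whose header is the marked set. It gives up with probability $e^{-\Omega(n)}$, and giving up only reduces its size and work.

**Correctness.** Let $L^*$ be near. Given the marks and the past, the tables of the current lookup are fresh. By (1) and Lemma 6.1(1), a lookup whose set contains $L^*$ fails to have it in its buckets with probability at most $1/(10M)$, provided the constant in the number of tables is large. Suppose that no such failure occurs.

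We claim that if $L^*\in Y$ and $\mathrm{Find}(Y,i)=\bot$, then $L^*$ is in an opened bucket. This is clear for $i=0$. If the procedure returns in step 1, it follows by induction. Otherwise consider the final $Q$. If $L^*\in\mathcal V(Q)$, apply induction to the last call in step 2. If not, $L^*$ is in a bucket opened in step 3. This proves the claim.

If instead $\mathrm{Find}(X,J)$ returns a subspace, that subspace has $s_L>q_J=s_0$. In both cases the query succeeds, so the success probability is at least $2/3$.

**Work.** There are $O(T)$ buckets in all the lookups. We have $q_{i+1}-q_i\le\varepsilon(s_1-q_i)$. By (1) and Lemma 6.1(3), these buckets contain $O(T)$ non-candidates in expectation.

To count candidates, fix the table randomness for all conceivable histories and reveal the marks only when needed. Each lookup goes through its candidates in order, revealing marks until it meets a marked one. At most $M$ revealed subspaces are marked, so at most $M/p_*$ subspaces are revealed in expectation. Every candidate of a lookup that opens its buckets has been revealed.

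It remains to count repetitions. Let $N_L$ be the multiplicity of a far subspace in one lookup. Since $s_0-q_i\le(1-3\varepsilon)(s_1-q_i)$, Lemma 6.1(2) shows that, given the past, $N_L$ is binomial with mean at most $C$. Hence $\mathbb E[N_L;N_L>\gamma]\le Ce^{-\gamma}$. The expected number of far candidates in opened buckets is at most

$$M(\gamma M/p_*+Cne^{-\gamma})\le C(T+\ln n).$$

So the work is at most $C(T+\ln n)$.

**Size.** If $n_*$ subspaces are marked, there are at most $M(n_*+1)^M$ histories. Since $np_*\le\gamma e^\gamma$, the expected number of histories is at most $e^{C\gamma}$. Each has expected total list length at most $Cnm^k$.

The function $\sqrt{1-q}/(s_1-q)$ increases on $[0,s_0]$. Thus $1/u\le(1+O(\varepsilon))\Lambda$ at every level, and

$$\ln(S/n)\le C\gamma+(1+O(\varepsilon))\Lambda\sqrt d\,\Delta .$$

Because $\gamma\le2\sqrt d\,\Delta/\sqrt K$, the first term is negligible for large $K$.

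Now run the construction with $T/(2C)$ in place of $T$. Since $T\ge K\ln n$, its work is at most $T$. The formula $\Delta=\gamma/(\sqrt{\ln n}+\sqrt{\ln T})$ shows that $\Delta$ changes by a factor tending to 1 as $K\to\infty$. Taking $\varepsilon$ small proves the upper bound.

**Time and memory.** Each $Q$ has rank $O(d)$, so a stored eigendecomposition gives $z$ in time $O(Dd)$. Computing a key costs $O(kmD)=O(Dd)$, as does testing an entry. Nonempty buckets are kept in a dictionary. A scan of marked entries meets only non-candidates before it stops. The expected query time is therefore $O(DdT)$. Each history needs $O(DdT)$ words for its Gaussian vectors, and each list entry needs $O(Dd)$ words. This gives the memory bound. ∎

### 6.3. Proof of Theorem 3.4

We may assume that $\varepsilon$ is small. We first restrict to a random hyperplane.

**Lemma 6.3.** *For every $\varepsilon>0$ there is $K$ with the following property. Let $a\ge K$, $p\ge1$ and $pa\le N/K$. Let $f\le e^a$ be a probability density on $\mathbb S^{N-1}$, and let $r(h)$ be its average over the unit sphere of $h^\perp$. For uniform $h$,*

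$$\mathbb E\,r^p\le\exp\big((p(p-1)+\varepsilon p^2)a^2/N^2\big).$$

*Proof.* Let $\mu$ be the measure with density $f$. Note that $\mathbb Er=1$.

*Step 1: crude moments.* For a subspace $E$ of dimension $j\le N/8$, put $\xi_E(x)=-\ln(1-|P_Ex|^2)$. The Beta integral gives

$$\mathbb E_\sigma e^{N\xi_E/4}=\frac{\Gamma(N/4-j/2)\,\Gamma(N/2)}{\Gamma(N/4)\,\Gamma(N/2-j/2)}\le e^{Cj},\qquad\text{so}\qquad\mathbb E_\mu e^{N\xi_E/4}\le e^{a+Cj}.\tag{3}$$

Let $\mathcal G$ be the Gram matrix of unit vectors $x_1,\dots,x_l$. For integers $l\le N/8$,

$$\mathbb E\,r^l=\frac{\mathbb E_{\mu^l}(\det\mathcal G)^{-1/2}}{\mathbb E_{\sigma^l}(\det\mathcal G)^{-1/2}}.\tag{4}$$

To see this, compare $l$ independent Gaussians in a random hyperplane with $l$ independent Gaussians in $\mathbb R^N$. Both laws are rotation invariant. Their Gram matrices are Wishart with $N-1$ and $N$ degrees of freedom, so the ratio of densities is proportional to $\det^{-1/2}$. Integrating out the lengths gives (4).

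The denominator in (4) is at least 1. Also $(\det\mathcal G)^{-1/2}=\prod_i e^{\xi_{E_i}(x_i)/2}$, where $E_i$ is the span of $x_1,\dots,x_{i-1}$. By (3) and Jensen's inequality,

$$\mathbb E\,r^l\le\exp(Cl(a+l)/N).\tag{5}$$

*Step 2: the variance, with its constant.* Let $H=N\,\mathbb E_\mu xx^T-I$. Let $U$ be symmetric and traceless with $\|U\|_F=1$, and let $0<\lambda<1/2$. Jensen's inequality in the radial variable gives

$$\mathbb E_\sigma e^{\lambda Nx^TUx}\le\mathbb Ee^{\lambda g^TUg}\le e^{\lambda^2/(1-2\lambda)}.$$

Therefore $\lambda\langle H,U\rangle\le a+\lambda^2/(1-2\lambda)$. Taking $\lambda=(1-a^{-1/2})/2$ yields $\|H\|_F\le2a+C\sqrt a$.

Let $\zeta=\langle x_1,x_2\rangle$, so that $\mathbb E_{\mu^2}\zeta^2=1/N+\|H\|_F^2/N^2$. By (3) with $j=1$, we have $\mathbb E_{\mu^2}[\zeta^6/(1-\zeta^2)]\le C(a/N)^3$. Insert

$$1+\zeta^2/2\le(1-\zeta^2)^{-1/2}\le1+\zeta^2/2+\zeta^4(1-\zeta^2)^{-1/2}$$

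into (4) with $l=2$, and apply Cauchy–Schwarz to the last term. For large $K$,

$$\mathbb E(r-1)^2\le\frac{\|H\|_F^2}{2N^2}+C\Big(\frac1N+\frac{a^2}{N^2}\Big)^{1/2}\Big(\frac aN\Big)^{3/2}\le(2+\varepsilon)\frac{a^2}{N^2}.\tag{6}$$

*Step 3: real exponents.* Apply (KR) to $f$ and the normalized indicators of $\{r\ge1+s\}$ and $\{r\le1-s\}$. This gives

$$\mathbb P(|r-1|\ge s)\le4e^{-Ns/(Ca)}\qquad(0<s\le1).\tag{7}$$

If the size condition in (KR) fails for one of these sets, that set is already small enough for (7).

Consider the remainder $r^p-1-p(r-1)-\frac12p(p-1)(r-1)^2$. Where $|r-1|\le1/2$, it is at most $Cp^3|r-1|^3e^{p|r-1|}$. By (7) and $pa\le N/K$, this region contributes at most $C(pa/N)^3$.

Elsewhere the remainder is at most $r^p+p$. Use Cauchy–Schwarz, (7), and (5) with $l=\lceil2p\rceil$. This region contributes at most

$$Cp\exp\Big(\frac{Cp(a+p)}N-\frac N{Ca}\Big)\le C'p\,(a/N)^3,$$

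since $pa/N\le1/K$ and $p^2/N\le N/(Ka)^2$. Combining these bounds with (6) proves the lemma. ∎

**From hyperplanes to subspaces.** Suppose that $0\le F\le e^\alpha$ and $\int F\,d\sigma\le1$, where $\alpha$ is large and $p\alpha/d$ is small. Write $F_V$ for the average of $F$ over the unit sphere of $V$.

Generate $L$ by successive uniform hyperplane sections of $\mathbb R^D$. On every intermediate subspace $V$, the density $(1+F)/(1+F_V)$ is at most $e^{\alpha+1}$. So Lemma 6.3 applies at every step. Since $\sum_{N=d+1}^DN^{-2}\le1/d-1/D$, after adjusting $\varepsilon$ we obtain

$$\|F_L\|_p\le2\exp\big((p-1+\varepsilon p)\,\alpha^2(1/d-1/D)\big).\tag{8}$$

The same bound applies to functions on Gaussian space after averaging over the radius.

**Adding noise.** Regard $A$ as a cone. Let $f=\mathbf 1_A/\bar\sigma(A)$ and $F=U_\rho f$. Then $f\le e^a$, $\mathbb Ef\le1$, and $F_L=\mu_L(A)/\bar\sigma(A)$. By (H),

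$$\mathbb EF^{1+\varepsilon}\le e^{\varepsilon(1+\varepsilon)\rho^2a}.$$

Put $\alpha=(1+2\varepsilon)\rho^2a$, and split $F=F'+F''$ according to whether $F\le e^\alpha$ or not. Markov's inequality gives $\mathbb EF''\le e^{-\varepsilon^2\rho^2a}$.

The function $e^{\varepsilon^2\rho^2a}F''$ has mean at most 1 and is bounded by $e^{2a}$. By (8), $\|F''_L\|_p\le2\exp(-\varepsilon^2\rho^2a+8pa^2/d)\le2$. Applying (8) also to $F'$ and adjusting $\varepsilon$, we get

$$\mathbb E\mu_L(A)^p\le4^p\,\bar\sigma(A)^p\exp\big((p(p-1)+\varepsilon p^2)va^2\big).\tag{9}$$

This proves the theorem when $\sigma(A)\ge e^{-a}$.

**Smaller sets.** The case $\sigma(A)=0$ is trivial, since $\mathbb E\mu_L(A)=\sigma(A)$. Otherwise let $A'$ be the union of $l=\lfloor e^{-a}/\sigma(A)\rfloor$ independent uniform rotations of $A$. With $x\sim\mu_L$, write

$$\mathbb E\mu_L(A')^p=\mathbb E[\mathbf 1_{A'}(x)\,\mu_L(A')^{p-1}].$$

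Keep only the event that $x$ lies in exactly one copy, and bound $\mu_L(A')$ below by the measure of that copy. Averaging over the rotations gives

$$\mathbb E\mu_L(A')^p\ge l(1-\sigma(A))^{l-1}\,\mathbb E\mu_L(A)^p\ge\frac{e^{-a}}{4\sigma(A)}\,\mathbb E\mu_L(A)^p.$$

Since $\bar\sigma(A')=e^{-a}$, applying (9) to $A'$ finishes the proof. ∎

### 6.4. The lower bound in Theorem 3.2

**The hard instance.** Take $\varepsilon$ small. Work inside $\mathbb R^{D_0}\subset\mathbb R^D$, with

$$D_0=\Big\lceil\frac d{s_0-\varepsilon}\Big\rceil,\qquad\rho^2=\frac{s_1-s_0+2\varepsilon}{1-s_0+\varepsilon}.$$

Here $\sigma$, $\mu_L$ and $v$ refer to dimension $D_0$. Thus $v=(1+O(\varepsilon))/(\Lambda^2d)$. Draw $L_1,\dots,L_n$ independently and uniformly. A *null* query is uniform and independent of the database. A *planted* query is drawn from $\mu_{L_i}$, for a uniform index $i$.

For a null query, $s_L$ has a Beta distribution with mean at most $s_0-\varepsilon$. So each subspace is far except with probability $e^{-d/C}$. The same holds for a planted query and each subspace other than $L_i$. For $L_i$ itself, $s_{L_i}$ tends in probability to $\rho^2+(1-\rho^2)(s_0-\varepsilon)=s_1+\varepsilon$ as $d\to\infty$. For large $K$, the following each hold with probability at least $0.99$:

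- a null query is far from every subspace;
- a planted query is near $L_i$ and far from all the others.

Apply Theorem 3.4 with $\varepsilon^3$ in place of $\varepsilon$. For every set $A$ and every $\Theta>0$,

$$\mathbb E\big(\mu_L(A)-\Theta\bar\sigma(A)\big)_+\le\delta\,\sigma(A),\qquad\delta=4^{p+1}\Theta^{1-p}e^{(p(p-1)+\varepsilon^3p^2)va^2}.\tag{10}$$

**Choice of parameters.** Set

$$u=(1-\varepsilon)\Delta,\qquad a=u/\sqrt v,\qquad p=\sqrt{\ln n}/u,\qquad\Theta=n/(30T).$$

Then $a$ is large and $pa\le C\sqrt{d\ln n}$, so (10) applies. Substitution gives

$$\ln(\delta T)\le Cp-p\big[(\sqrt{\ln n}-u)^2-\ln T\big]+\varepsilon^3pu\sqrt{\ln n}.$$

The bracket equals $\varepsilon\Delta(2\sqrt{\ln T}+\varepsilon\Delta)$, which is at least $\varepsilon^2\gamma$. Also $u\sqrt{\ln n}\le\gamma$. Since $\gamma\ge\ln K$, we get $\delta T\le0.1$ for large $K$.

**Counting.** Suppose that a correct structure has work $T$ and size $S\le Te^a$. For a given seed and header, define

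$$\Xi(L)=\min\Big\{1,\ \sum_j\big(\mu_L(A_j)-\Theta\bar\sigma(A_j)\big)_+\Big\}.$$

A planted query must find $L_i$ in an opened bucket with probability at least $0.6$. Hence

$$0.6\le\frac\Theta n\,\mathbb E\sum_j\ \sum_{i\text{ listed in }j}\bar\sigma(A_j)+\frac1n\,\mathbb E\sum_i\Xi(L_i).\tag{11}$$

For the first term, $e^{-d/C}\le e^{-a}$ implies

$$\bar\sigma(A_j)\le\sigma\{x\in A_j:L_i\text{ is far from }x\}+2e^{-a}.$$

The work bound for null queries and the size bound show that this term is at most $\Theta(T+2Se^{-a})/n\le0.1$.

For the second term, fix the seed, an index set and a bit string for the header, and condition on the subspaces with those indices. The sets $A_j$ are then fixed, while the remaining subspaces are independent and uniform. By (10) and Hoeffding's inequality,

$$\frac1n\sum_i\Xi(L_i)\le\delta\sum_j\sigma(A_j)+0.101$$

except with probability $e^{-0.02n}$. There are at most $e^{0.01n}$ choices of index set and string. So this bound holds for the header actually selected, except with probability $e^{-0.01n}$. Since $\mathbb E\sum_j\sigma(A_j)\le T$, the second term in (11) is at most $\delta T+0.11\le0.21$.

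This contradicts (11). Therefore $\ln(S/n)\ge a-\gamma\ge(1-O(\varepsilon))\Lambda\sqrt d\,\Delta$ for large $K$. ∎

### 6.5. Proof of Theorem 3.3

**Lower bound.** Use the same hard instance, now with

$$\Theta=\frac n{10^6\,tb},\qquad va^2=(1-\varepsilon)\ln\Theta,\qquad p=1+\varepsilon/2.$$

Again (10) applies. For small $\varepsilon$ and large $K$, it gives $\delta\le C\Theta^{-\varepsilon^2/8}\le0.01$.

Suppose that $200S^t\le e^a$, and fix the seed. A *transcript* consists of the addresses read, their contents and the answer. The inputs $(x,X)$ that produce a given transcript form a product set $A\times\mathcal B$. A fixed database allows at most $2S^t$ transcripts, and a fixed query allows at most $2^{tb}$. So with null probability at least $0.98$, the transcript satisfies

$$\sigma(A)\ge e^{-a},\qquad\mathbb P(\mathcal B)\ge2^{-tb}/100.$$

Consider such a transcript, and let $f_i$ be the density of $L_i$ given $X\in\mathcal B$. Since the subspaces are independent before conditioning,

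$$\sum_i\mathbb E[f_i\ln f_i]\le\ln\frac1{\mathbb P(\mathcal B)}\le6tb.$$

The inequality $(1-f)_+^2\le2(f\ln f-f+1)$ then gives $\sum_i\|(1-f_i)_+\|_2^2\le12tb$.

Since $\mathbb E\mu_L(A)=\sigma(A)$, the second moment of $\min\{\mu_L(A),\Theta\sigma(A)\}$ is at most $\Theta\sigma(A)^2$. By (10) and Cauchy–Schwarz,

$$\mathbb E[f_i(L)\mu_L(A)]\ge\sigma(A)\big(1-\delta-\sqrt\Theta\,\|(1-f_i)_+\|_2\big).$$

Averaging over $i$ shows that the planted probability of the transcript is at least

$$\big(1-\delta-\sqrt{12\Theta tb/n}\big)\,\sigma(A)\,\mathbb P(\mathcal B)\ge0.98\,\sigma(A)\,\mathbb P(\mathcal B).$$

Thus, for every seed, the null and planted transcripts are within $0.04$ in total variation. This contradicts correctness. Hence $t\ln S\ge a-\ln200$, which gives the stated bound for small $\varepsilon$ and large $K$.

**Upper bound.** This is a version of Raz's protocol [18] with error $O(1/n)$. Use the keys of Definition 3.1 with $m=2$ and $z=x$, and never discard a key. The selected vector can be written as $y=g+\tau'x$, where $g$ is standard Gaussian and $\tau'=\langle y,x\rangle-\langle g,x\rangle$.

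Apply Gaussian concentration to $\tau'$, $\langle P_Lg,x\rangle$ and $|P_Lg|$, and take a union bound over the database. With probability at least $0.9$, every $L\in X$ satisfies

$$\big|\,|P_Ly|^2-d-ke_2^2s_L\big|=O\big(\sqrt{d\ln n}+\sqrt{k\ln n}\big),$$

with an absolute implied constant. For $k=\lceil C\sqrt{d\ln n}\rceil$ and $C$ large, this error is less than $ke_2^2(s_1-s_0)/2$. For each of the $2^k$ keys $\omega$, store one bit recording whether some $L\in X$ has

$$|P_Ly_\omega|^2\ge d+ke_2^2(s_0+s_1)/2.$$

Reading the bit at the query's key solves the decision problem. ∎
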